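# A Determinant Proof of the Risk Bounds for Hierarchical Mixture of Experts Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Azran and Meir bounded the Rademacher complexity of mixtures of experts, and of hierarchies of such mixtures, in terms of the data and the parameter norms. Their bounds rest on an inequality for products of two function classes. We prove this inequality, with its exact constants, by counting the zeros of a determinant. The argument uses no recursion over the sample and no symmetry of the experts, and the only tool it imports is the invertibility of a Vandermonde matrix. It also closes a gap, since an intermediate inequality in the original recursion fails on a sample of four points. The complexity bounds follow at full strength, with one constant improved.

## 1 Introduction

A mixture of experts (MoE) combines simple classifiers using weights, called gates, that vary with the input. In a hierarchical mixture (HMoE) the experts are themselves mixtures [8]. These models have many parameters, so risk bounds that do not depend on the dimension are of particular interest. Azran and Meir [1] gave such bounds. Their main result, Theorem 2 of [1], estimates the Rademacher complexity of the MoE class, and their Theorem 3 extends the analysis to hierarchies.

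The difficulty in both results is to control a gate multiplied by an expert. For classes with values in $[-1,1]$, the inequality needed is

$$\hat R_N(\mathcal G_1\mathcal G_2)\le \hat R_N(\mathcal G_1)+\hat R_N(\mathcal G_2). \tag{1}$$

For $\{0,1\}$-valued classes it follows from the contraction principle, since $ab=(a+b-1)_+$ (see e.g. [7]). For real-valued classes, the identity $4ab=(a+b)^2-(a-b)^2$, mentioned in [1], gives a short proof with an extra factor of 2. Maurer's vector contraction inequality [10] loses the same factor. Neither recovers the constants of [1].

The argument for (1) in [1] linearizes the products one sample point at a time, distinguishes four sign patterns at each step, and carries the resulting signs through a recursion. The inequality has been used in later work [13]. However, the recursion is not valid, as Section 7 shows, and we know of no earlier correct proof of (1).

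In this paper all sample points are treated at once. We build a nonzero determinant whose lowest exponent is controlled by the first class and whose highest exponent is controlled by the second. Comparing its range of exponents with its number of zeros gives (1).

Three ingredients are borrowed. Interpolation at consecutive roots of unity is the device behind the BCH bound [5]. Proving nonvanishing by triangularity is standard in the linear algebra method [2]. Playing the zeros of an auxiliary polynomial against its degree is familiar from Stepanov's method [4].

## 2 Preliminary results

Let $D_N=\{(x_n,y_n)\}_{n=1}^N$ be an i.i.d. sample from $\mathbb R^k\times\{\pm1\}$, and let $\sigma$ be uniform on $\{\pm1\}^N$. For a nonempty bounded set $T\subset\mathbb R^N$ put

$$\mathcal Z(T)=\mathbf E_\sigma\sup_{t\in T}\langle\sigma,t\rangle .$$

We identify a function class $\mathcal F$ with its set of vectors $(f(x_1),\dots,f(x_N))$. Its empirical Rademacher complexity is then $\hat R_N(\mathcal F)=\mathcal Z(\mathcal F)/N$. Directly from the definition, $\mathcal Z$ is monotone, vanishes on singletons, and satisfies $\mathcal Z(S+T)=\mathcal Z(S)+\mathcal Z(T)$ and $\mathcal Z(cT)=|c|\mathcal Z(T)$.

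Let $\phi$ be an $L_\phi$-Lipschitz loss with $I[t\le0]\le\phi(t)\le\phi_{\max}$. Write $P_e(f)=\mathbf P\{Yf(X)\le0\}$ and $\hat E_\phi(f,D_N)=N^{-1}\sum_n\phi(y_nf(x_n))$. The following standard result [3, 11, 12] converts complexity bounds into risk bounds. It is not used in proving Theorems 2 and 3.

**Theorem 1.** *Fix $\mathcal F$ and $\delta\in(0,1)$. With probability at least $1-\delta$, all $f\in\mathcal F$ satisfy*

$$P_e(f)\le\hat E_\phi(f,D_N)+2L_\phi\hat R_N(\mathcal F)+3\phi_{\max}\sqrt{\frac{\ln(2/\delta)}{2N}} .$$

We also need the scalar contraction principle [9, 11], and include its usual proof.

**Lemma 1.** *If an $L$-Lipschitz function $g$ is applied coordinatewise, then $\mathcal Z(g(T))\le L\mathcal Z(T)$.*

*Proof.* For any bounded $C:T\to\mathbb R$,

$$
\begin{aligned}
2\,\mathbf E_{\sigma_n}\sup_t\{C(t)+\sigma_ng(t_n)\}
&=\sup_{t,t'}\{C(t)+C(t')+g(t_n)-g(t'_n)\}\\
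&\le\sup_{t,t'}\{C(t)+C(t')+L|t_n-t'_n|\}\\
&=2\,\mathbf E_{\sigma_n}\sup_t\{C(t)+\sigma_nLt_n\}.
\end{aligned}
$$

The last step uses the symmetry between $t$ and $t'$. Apply this to each coordinate in turn, conditionally on the other signs. □

## 3 Mixture of experts classifiers

The MoE class $\mathcal F$ consists of the functions

$$f(x)=\sum_{m=1}^M a_m(w_m,x)\,h_m(v_m,x),\qquad \|w_m\|\le \mathrm W^m_{\max},\quad\|v_m\|\le \mathrm V^m_{\max}.$$

Let $\mathcal A_m$ and $\mathcal H_m$ be the classes obtained from the $m$-th gate and the $m$-th expert as their parameters vary.

**Definition 1 (Experts and gates).** *A generalized linear expert has the form $h_m(v,x)=h_m(v^\top x)$. A half-space gate has the form $a_m(w,x)=a_m(w^\top x)$, and a local gate has the form $a_m(w,x)=a_m(\|w-x\|^2/2)$.*

**Assumption 1.** *The scalar functions $a_m$ and $h_m$ have Lipschitz constants $L_{a_m}$ and $L_{h_m}$. The members of $\mathcal A_m$ and $\mathcal H_m$ are bounded in absolute value by $\mathcal M_{\mathcal A_m}$ and $\mathcal M_{\mathcal H_m}$, respectively.*

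This is the setting of [1, Theorem 2], without its requirement that each expert be even or odd in its parameter.

## 4 Risk bounds for mixtures of experts

For $A,B\subset\mathbb R^N$, write $AB=\{(a_nb_n)_{n\le N}:a\in A,\ b\in B\}$. The central step is the following product rule, proved in Appendix A. It is Lemma 2 of [1] with the symmetry hypothesis removed.

**Lemma 2.** *For nonempty sets $A\subset[-\mathcal M_1,\mathcal M_1]^N$ and $B\subset[-\mathcal M_2,\mathcal M_2]^N$,*

$$\mathcal Z(AB)\le\mathcal M_2\mathcal Z(A)+\mathcal M_1\mathcal Z(B).$$

Since $\mathcal F=\sum_m\mathcal A_m\mathcal H_m$, the lemma gives

$$\hat R_N(\mathcal F)\le\sum_{m=1}^M\Big[\mathcal M_{\mathcal H_m}\hat R_N(\mathcal A_m)+\mathcal M_{\mathcal A_m}\hat R_N(\mathcal H_m)\Big].\tag{2}$$

The terms on the right are estimated as in [1]. Put $\bar x=(N^{-1}\sum_n\|x_n\|^2)^{1/2}$. By Jensen's inequality,

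$$\mathbf E_\sigma\sup_{\|v\|\le V}\sum_n\sigma_nv^\top x_n=V\,\mathbf E_\sigma\Big\|\sum_n\sigma_nx_n\Big\|\le V\bar x\sqrt N .$$

For experts and half-space gates, Lemma 1 therefore yields

$$\hat R_N(\mathcal H_m)\le\frac{L_{h_m}\mathrm V^m_{\max}\bar x}{\sqrt N},\qquad \hat R_N(\mathcal A_m)\le\frac{L_{a_m}\mathrm W^m_{\max}\bar x}{\sqrt N}.$$

For a local gate, expand $\|w-x_n\|^2/2=\|w\|^2/2-w^\top x_n+\|x_n\|^2/2$. The last term does not depend on $w$ and contributes nothing. The first contributes $\frac12(\mathrm W^m_{\max})^2\,\mathbf E(\sum_n\sigma_n)_+$, where $\mathbf E(\sum_n\sigma_n)_+=\frac12\mathbf E|\sum_n\sigma_n|\le\sqrt N/2$. Hence, by Lemma 1,

$$\hat R_N(\mathcal A_m)\le\frac{L_{a_m}}{\sqrt N}\left(\frac{(\mathrm W^m_{\max})^2}{4}+\mathrm W^m_{\max}\bar x\right).$$

Substituting these estimates into (2) proves the main theorem.

**Theorem 2.** *Let $\mathcal F$ be a MoE class with $M$ generalized linear experts satisfying Assumption 1. If its first $M_1$ gates are local and the others are half-space gates, where $0\le M_1\le M$, then*

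$$\hat R_N(\mathcal F)\le\frac1{\sqrt N}\left[\sum_{m=1}^{M_1}c_{1,m}(\mathrm W^m_{\max})^2+\sum_{m=1}^Mc_{2,m}\mathrm W^m_{\max}+\sum_{m=1}^Mc_{3,m}\mathrm V^m_{\max}\right],$$

*with $c_{1,m}=\mathcal M_{\mathcal H_m}L_{a_m}/4$, $c_{2,m}=\mathcal M_{\mathcal H_m}L_{a_m}\bar x$ and $c_{3,m}=\mathcal M_{\mathcal A_m}L_{h_m}\bar x$.*

*Remark 1.* The constants $c_{2,m}$ and $c_{3,m}$ are those of [1]. The constant $c_{1,m}$ is smaller, with $4$ in place of $\sqrt8$.

## 5 Hierarchical mixtures of experts

A balanced hierarchy of depth $0$ is an expert. One of depth $\ell$ has the form $\sum_{m=1}^Ma_mg_m$, where each $a_m$ is a gate and each $g_m$ has depth $\ell-1$. Let $\mathcal A$ and $\mathcal H$ be the unions of all the gate classes and all the expert classes, with uniform bounds $\mathcal M_{\mathcal A}$ and $\mathcal M_{\mathcal H}$.

Functions of depth $\ell$ are bounded by $(M\mathcal M_{\mathcal A})^\ell\mathcal M_{\mathcal H}$. By Lemma 2, their class $\mathcal F^{(\ell)}$ satisfies

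$$\hat R_N(\mathcal F^{(\ell)})\le M\Big[(M\mathcal M_{\mathcal A})^{\ell-1}\mathcal M_{\mathcal H}\hat R_N(\mathcal A)+\mathcal M_{\mathcal A}\hat R_N(\mathcal F^{(\ell-1)})\Big].$$

Induction from $\mathcal F^{(0)}=\mathcal H$ gives the next result. The case $\ell=2$ is Theorem 3 of [1].

**Theorem 3.** *For every $\ell\ge1$,*

$$\hat R_N(\mathcal F^{(\ell)})\le M^\ell\mathcal M_{\mathcal A}^{\ell-1}\Big[\ell\,\mathcal M_{\mathcal H}\hat R_N(\mathcal A)+\mathcal M_{\mathcal A}\hat R_N(\mathcal H)\Big].$$

## 6 Fully data dependent bounds

The preset radii can be removed by the union bound used in [1, 6, 11]. Suppose that Assumption 1 holds with the same constants for all parameter values, and fix $q_0>0$. Write $\theta=(w_1,\dots,w_M,v_1,\dots,v_M)$, and let $\mathcal B(r_1,\dots,r_{2M})$ be the bound of Theorem 2 for the corresponding radii.

For each vector $(j_1,\dots,j_{2M})$ of positive integers, apply Theorems 1 and 2 with radii $q_02^{j_m}$ and failure probability $\delta/\prod_mj_m(j_m+1)$. These probabilities sum to $\delta$. Given $\theta$, choose

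$$s_m=\max\{\|\theta_m\|,q_0\},\qquad j_m=\lfloor\log_2(2s_m/q_0)\rfloor .$$

Then $\|\theta_m\|\le q_02^{j_m}\le2s_m$. Since $\mathcal B$ is nondecreasing in each radius, we obtain the following.

**Theorem 4.** *With probability at least $1-\delta$, every MoE classifier satisfies*

$$P_e(f)\le\hat E_\phi(f,D_N)+2L_\phi\mathcal B(2s_1,\dots,2s_{2M})+3\phi_{\max}\sqrt{\frac{\ln(2/\delta)+\sum_{m=1}^{2M}\ln\big(j_m(j_m+1)\big)}{2N}} .$$

*Remark 2.* Theorem 4 of [1] is printed without the denominator $2N$ under the root. Its last term then exceeds 1, so that statement holds trivially. The version above is what the union bound gives.

## 7 A numerical example

We now show why the recursion in the appendix of [1] cannot be retained. Its one-step estimate, Lemma 4 there, produces a sign $\nu$ after the other Rademacher variables have been fixed. The sign may depend on those variables, but the recursion treats it as a constant. For $\mathcal M_1=\mathcal M_2=1$, the first step of the recursion ($t=2$ in [1]) asserts that

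$$\mathbf E_\sigma\sup_{a\in A,\,b\in B}\sum_{n=1}^N\sigma_na_nb_n\le\mathbf E_\sigma\sup_{a\in A,\,b\in B}\Big\{\sigma_1(a_1+b_1)+\sum_{n=2}^N\sigma_na_nb_n\Big\}.\tag{3}$$

Take $N=4$ and

$$A=\{(1,1,1,1),\ (\tfrac34,1,1,-\tfrac12)\},\qquad B=\{\pm(1,1,1,\tfrac12),\ \pm(\tfrac34,1,1,-1)\}.$$

The set $B$ is closed under negation and can be realized by odd functions. Table 1 lists the suprema in (3).

| $(\sigma_2+\sigma_3,\ \sigma_4)$ | $(2,+)$ | $(2,-)$ | $(0,+)$ | $(0,-)$ | $(-2,+)$ | $(-2,-)$ |
|---|---|---|---|---|---|---|
| left, $\sigma_1=+1$ | 56 | 60 | 24 | 28 | 36 | 31 |
| left, $\sigma_1=-1$ | 31 | 36 | 28 | 24 | 60 | 56 |
| right, $\sigma_1=+1$ | 72 | 76 | 40 | 44 | 52 | 40 |
| right, $\sigma_1=-1$ | 16 | 20 | 12 | 8 | 44 | 40 |

**Table 1.** The suprema in (3), multiplied by 16. The two middle columns count twice.

The left side of (3) equals $287/128$ and the right side equals $284/128$, so (3) is false. The other fixed choice of $\nu$ gives the same value on the right, by the symmetry of $(\sigma_2,\sigma_3,\sigma_4)$.

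## 8 Discussion

The complexity bounds of Azran and Meir hold with their stated constants, and they do not require symmetric experts. The constants in Lemma 2 cannot be lowered, because equality holds when either class consists of a single constant function of maximal size. The lemma concerns arbitrary bounded sets, so (2) and Theorem 3 apply to any bounded gates and experts whose individual complexities can be estimated.

## A Proof of the product rule

We first treat vectors with integer entries in $[-K,K]$, where $K\ge1$ is an integer. Fix an integer $d$ with $0\le d<2K$, and let $\omega=e^{2\pi i/(4K)}$. Polynomials below have complex coefficients and may have negative exponents.

For integers $a,b\in[-K,K]$ put $p=|a+b|$ and $q=2K-|a-b|$. Then $p\le q$, because $|a+b|+|a-b|=2\max\{|a|,|b|\}$. Let $t$ be the point of $[p,q]$ nearest to $d$, and define

$$\psi_d(a,b)=t-d=(p-d)_+-(d-q)_+ .$$

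These functions slice up the product. Indeed, summing two arithmetic progressions gives

$$\sum_{d=0}^{2K-1}\psi_d(a,b)=\frac{|a+b|^2+|a+b|}{2}-\frac{|a-b|^2-|a-b|}{2}=2ab+\max\{|a|,|b|\}.\tag{4}$$

For an integer $r$, consider the two intervals of integers

$$I_\tau(r)=\big[\tau(K-a),\ \tau(K+b)+r\big],\qquad\tau=\pm1 .$$

The interval $I_\tau(r)$ has $(r+1+\tau(a+b))_+$ elements. The following interpolation lemma supplies the entries of the determinant.

**Lemma 3.** *For each $s\in\{\pm1\}$ there are polynomials $f_\pm$, with exponents in $I_\pm(d-s\psi_d(a,b))$, such that $f_+-f_-$ vanishes at $\omega,\omega^2,\dots,\omega^{2d}$ and*

$$f_+(1)-f_-(1)=1\quad\text{if }s=+1,\qquad\qquad f_+(1)=f_-(1)=1\quad\text{if }s=-1 .$$

*Proof.* Let $\rho(r)$ be the number of residues modulo $4K$ met by $I_+(r)\cup I_-(r)$. If $\rho(r)\ge m$, then polynomials $f_\pm$ with exponents in $I_\pm(r)$ can be chosen so that $f_+-f_-$ takes any prescribed values at $m$ consecutive powers of $\omega$. To see this, use $m$ exponents $e$ with distinct residues. Up to nonzero column factors, the resulting linear system has a Vandermonde matrix with the distinct nodes $\omega^e$.

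The left endpoints of $I_+$ and $I_-$ cut the residues into two arcs, of sizes $2K+2a$ and $2K-2a$ respectively. Counting only the part of each interval in its own arc, we get

$$
\begin{aligned}
\rho(r)&\ge\min\{r+1+a+b,\ 2K+2a\}+\min\{r+1-a-b,\ 2K-2a\}\\
&=\min\{2r+2,\ r+1+q,\ 4K\}.
\end{aligned}\tag{5}
$$

*Let $s=+1$, so that $r=2d-t$.* It suffices to show that $\rho(r)\ge2d+1$. If $t\le d$, this follows from (5) and $t\le q$. If $t>d$, then $t=p$, and the longer interval alone has $r+1+p=2d+1\le4K$ elements.

*Let $s=-1$, so that $r=t$.* Both intervals are nonempty, since $t\ge p$. If $t=q$, they share a residue: the right endpoint of $I_+$ is $3K+a\equiv a-K$ when $a\le b$, and the right endpoint of $I_-$ is $K-a$ when $a\ge b$. Take $f_\pm$ to be monomials with congruent exponents.

If $t<q$, then $t\ge d$, and (5) gives $\rho(t-1)\ge2d$. Take

$$f_\pm(z)=z^{\pm(K-a)}+(z-1)g_\pm(z),$$

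where $g_\pm$ have exponents in $I_\pm(t-1)$. None of $\omega,\dots,\omega^{2d}$ equals 1, so we can prescribe $g_+-g_-$ at these points to make $f_+-f_-$ vanish there. □

**Proof of Lemma 2.** Suppose first that $A,B\subset\{-K,\dots,K\}^N$. For each $\sigma\in\{\pm1\}^N$ choose $a^\sigma\in A$ and $b^\sigma\in B$ maximizing $\sum_n\sigma_na_nb_n$. Let $f^{\sigma,n}_\pm$ be the polynomials of Lemma 3 for $(a,b,s)=(a^\sigma_n,b^\sigma_n,\sigma_n)$, and define

$$\Delta(z)=\det\left[\prod_{n=1}^Nf^{\sigma,n}_{\tau_n}(z)\right]_{\sigma,\tau\in\{\pm1\}^N}.$$

*The zeros of $\Delta$.* Row $\sigma$ is the Kronecker product of the $N$ pairs $(f_+^{\sigma,n},f_-^{\sigma,n})$. Replace every pair $(f_+,f_-)$ by $(f_+-f_-,f_-)$. This multiplies the matrix by a Kronecker power of a unit triangular matrix, so $\Delta$ is unchanged.

At $z=1$ the new pair has the form $(1,*)$ if $\sigma_n=+1$, and equals $(0,1)$ if $\sigma_n=-1$. The new $(\sigma,\tau)$ entry at $z=1$ is therefore 1 when $\tau=\sigma$, and is 0 unless $\tau\le\sigma$ coordinatewise. Hence $\Delta(1)=1$.

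At each of $\omega,\dots,\omega^{2d}$, the new column $\tau$ vanishes to order at least the number of plus signs in $\tau$. There are $N2^{N-1}$ plus signs over all columns. So $\Delta$ has at least $dN2^N$ nonzero roots, counted with multiplicity.

*The exponents of $\Delta$.* Put $R_\sigma=dN-\sum_n\sigma_n\psi_d(a^\sigma_n,b^\sigma_n)$. By the definition of $I_\pm$, the exponents of the original $(\sigma,\tau)$ entry lie in

$$\Big[K\sum_n\tau_n-\max_{a\in A}\langle\tau,a\rangle,\ \ K\sum_n\tau_n+\max_{b\in B}\langle\tau,b\rangle+R_\sigma\Big].$$

Every term of the determinant uses each row and each column once. All exponents of $\Delta$ therefore lie in

$$\Big[-2^N\mathcal Z(A),\ \ 2^N\mathcal Z(B)+\sum_\sigma R_\sigma\Big].$$

*Comparison.* Since $\Delta\ne0$, the length of this interval is at least the number of nonzero roots, and so at least $dN2^N$. Dividing by $2^N$ and cancelling $dN$ gives

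$$\mathbf E_\sigma\sum_n\sigma_n\psi_d(a^\sigma_n,b^\sigma_n)\le\mathcal Z(A)+\mathcal Z(B).$$

The maximizers do not depend on $d$. Summing over $d=0,\dots,2K-1$ and using (4), we obtain

$$\mathcal Z(AB)\le K\big(\mathcal Z(A)+\mathcal Z(B)\big)+NK/2.\tag{6}$$

Now let $A,B\subset[-1,1]^N$ be arbitrary nonempty sets. Apply (6) to $KA$ and $KB$ with all entries rounded down, and divide by $K^2$. Moving every entry of every vector by at most $\varepsilon$ changes $\mathcal Z$ by at most $N\varepsilon$. Letting $K\to\infty$ therefore gives $\mathcal Z(AB)\le\mathcal Z(A)+\mathcal Z(B)$.

The general case follows by applying this to $A/\mathcal M_1$ and $B/\mathcal M_2$. If either bound is zero, the claim is trivial. □
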